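# A Lyapunov exponent criterion for Newton-like methods with periodically oscillating derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Newton-like methods in $\mathbb R^d$ for equations containing a small periodic term of short period $\varepsilon$. Under a nondegeneracy condition, the deterministic iterates from a random starting point converge in law to a Markov chain as $\varepsilon\to0$. For analytic nondegenerate oscillations, one Lyapunov exponent $\lambda$ gives an exact local criterion. The probability of reaching accuracy $O(\varepsilon)$ from near a simple zero, without leaving a small neighbourhood of it, is close to one if $\lambda<0$ and close to zero otherwise. We also treat Newton's method for $Lu+(g_1(u_1),\dots,g_d(u_d))=0$, with $L$ invertible and irreducible and each $g_i$ analytic, periodic and nonconstant. The basin of every simple zero has a density at infinity, which is positive if and only if $\lambda\le0$. For sine nonlinearities this holds at every amplitude when $d=1$, and fails at all large amplitudes when $d\ge2$.

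*MSC:* 65H10; 65H05; 37H15; 60J05

*Keywords:* Newton-like method; Center-Lipschitz condition; Homogenization; Lyapunov exponent; Basin of attraction; Kepler's equation

## 1. Introduction

This paper deals with the iterative solution of an equation
$$F(x)=0,\tag{1}$$
where the derivative of $F:\mathbb R^d\to\mathbb R^d$ oscillates on a scale much shorter than the distance from the starting point to the solution.

Such equations arise when a smooth model carries a periodic ripple whose height is negligible but whose slope is not. After a change of scale they include Kepler's equation and the equilibrium equations of coupled pendulums, started far from their solutions.

A Newton-like method has the form
$$x_{n+1}=x_n-A(x_n)^{-1}F(x_n)\quad(n\ge0),\tag{2}$$
and $A=F'$ gives Newton's method. Kantorovich [13] proved its convergence for $2\ell\eta\le1$, where $\eta$ bounds the first step and $\ell$ is a normalized Lipschitz constant of $F'$. Argyros [1], building on Chen and Yamamoto [8], weakened this to $(\ell_0+\ell)\eta\le1$, with $\ell_0$ the center-Lipschitz constant. His example of a large ratio $\ell/\ell_0$ is an affine function plus $c_2\sin e^{c_3x}$. Weaker conditions appear in [2], and conditions free of $\ell$ in [10,12]. All these conditions are sufficient ones. They bound each step by its worst case and make $A$ invertible on a whole ball, so they leave open when the method actually succeeds on such examples.

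We answer this question, in the sense of the measure of the starting points, for nondegenerate periodic oscillations. Consider
$$F_\varepsilon(x)=f(x)+\varepsilon g\Big(x,\frac{\phi(x)}\varepsilon\Big),\qquad A_\varepsilon(x)=(A+\varepsilon A_1)\Big(x,\frac{\phi(x)}\varepsilon\Big),\tag{3}$$
with $g,A,A_1$ periodic in the second variable. Here the large Lipschitz constant helps: one step spreads each period over many periods, so successive phases become independent. The limit of (2) is the Markov chain
$$X_{n+1}=N(X_n,\theta_n),\qquad N(x,\theta)=x-A(x,\theta)^{-1}f(x),\tag{4}$$
with independent uniform phases $\theta_n$ (Theorem 3). At a simple zero $x^*$ of $f$ put
$$M(\theta)=I-A(x^*,\theta)^{-1}f'(x^*),\qquad \lambda=\lim_{n\to\infty}\frac1n\log\|M(\theta_{n-1})\cdots M(\theta_0)\|.\tag{5}$$
For analytic oscillations, the sign of this Lyapunov exponent [11] decides the local behaviour (Theorems 4 and 5).

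Our most complete result concerns the fixed system
$$Lu+(g_1(u_1),\dots,g_d(u_d))=0,\tag{6}$$
with $L$ invertible and irreducible and each $g_i$ analytic, periodic and nonconstant. Each simple zero attracts a limiting proportion of the remote starting points, and this proportion is positive exactly when $\lambda\le0$ (Theorem 6). For sines, a single equation always has $\lambda\le0$, while a coupled system has $\lambda>0$ at large amplitude (Theorem 7).

Chaotic behaviour of Newton's method for Kepler's equation was studied numerically in [7]. Kong and Tao [14] showed that gradient descent on a two-scale objective behaves like a noisy iteration. We know of no earlier criterion of the present kind for (2). The distortion argument below is standard for expanding maps; see [4] for a related use with a large parameter and [5] for random walks on scales. The function in Lemma 2 comes from Benoist and Quint [3], and the Liouville argument in Section 4 follows Choquet and Deny [9].

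## 2. Semilocal analysis for Newton-like methods

Norms are Euclidean, $U(x,r)$ is an open ball, and $|E|$ is Lebesgue measure. Periodic means $\mathbb Z^d$-periodic; other periods are obtained by rescaling. The variables $\theta,\theta_0,\theta_1,\dots$ are independent and uniform on $[0,1)^d$. A *cell* is a cube $Q_k=k+[0,1)^d$ with $k\in\mathbb Z^d$, and $\lfloor u\rfloor=k$ for $u\in Q_k$. The constants $c,C>0$ may change from line to line, and the exponent $\gamma\in(0,1)$ may be decreased.

In (3) all functions are $C^\infty$, and $\phi$ is a diffeomorphism of $\mathbb R^d$ onto an open set. We fix $x^*$ with $f(x^*)=0$ and $f'(x^*)$ invertible. Newton's method is the case $A_1=\partial_xg$ and $A=B$, where $B=f'+(\partial_\theta g)\phi'$.

Call a matrix function $M=P/q$ *admissible* if the matrix $P$ and the scalar $q\not\equiv0$ are real analytic and periodic, and for each $v\ne0$ the Jacobian determinant of $\theta\mapsto M(\theta)v$ is not identically zero. Then $M(\theta)v$ has a probability density. For $d=1$ the Jacobian condition just says that $M$ is nonconstant. Our hypotheses are:

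**(H1)** $A(x,\theta)$ and $\partial_\theta N(x,\theta)$ are invertible for almost every $(x,\theta)$.

**(H2)** $A(x^*,\cdot)$ is real analytic, and $M$ in (5) is admissible with $q=\det A(x^*,\cdot)$.

We first compare a deterministic orbit with a randomized one. Let $T$ be a Borel map from a subset of $\mathbb R^d$ to $\mathbb R^d$. For $\delta\le1/2$, call $Q_k$ *$\delta$-regular* if it contains disjoint sets, called *branches*, such that:

- the branches have total measure at least $1-\delta$;
- $T$ maps each branch diffeomorphically onto a cell;
- each inverse map $S$, and the function $\log|\det S'|$, is $\delta$-Lipschitz.

Let $\delta(k)$ be the infimum of such $\delta$, or $1$ if there is none. An orbit on which $T$ becomes undefined moves to an absorbing state $\dagger$, with $\delta(\dagger)=1$.

**Theorem 1.** *Let $u_0$ have a density that is constant on each cell, and let $u_{n+1}=T(u_n)$. Let $k_0$ have the law of $\lfloor u_0\rfloor$, independently of the phases, and put*
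$$k_{n+1}=\lfloor T(k_n+\theta_n)\rfloor.\tag{7}$$
*Stop the sequences $(\lfloor u_n\rfloor)$ and $(k_n)$ by the same stopping rule $\tau\le\infty$. Then the probabilities of any event for the two stopped sequences differ by at most*
$$(2+2\sqrt d)\,\mathbb E\min\{1,\Sigma\},\qquad \Sigma=\sum_{n<\tau}\delta(k_n).\tag{8}$$

**Proof.** Events depending on finitely many terms approximate all events, so we may assume that $\tau$ is bounded. By a limiting argument we may then assume that the infima $\delta(k)$ are attained.

Fix branches $E_0,\dots,E_{n-1}$, with $E_{j+1}$ contained in the cell $T(E_j)$. Let $\delta_j$ be the parameter of the cell containing $E_j$. Conditionally on $u_i\in E_i$ for $i<j$, the point $u_j$ has a density on a cell. Let $\Lambda_j$ be the Lipschitz constant of its logarithm.

Change of variables gives $\Lambda_0=0$ and $\Lambda_{j+1}\le\delta_j(\Lambda_j+1)$. Hence $\Lambda_{j+1}\le2\delta_j$, and the density of $u_{j+1}$ is at least $e^{-2\sqrt d\,\delta_j}$. Given its initial cell, the orbit therefore follows these branches with probability at least
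$$\exp\Big(-2\sqrt d\sum_{j<n}\delta_j\Big)\prod_{j<n}|E_j|.$$
The points $k_j+\theta_j$ follow them with probability $\prod_{j<n}|E_j|$.

The probability that $k_j+\theta_j$ lies in no branch for some $j<\tau$ is at most
$$\mathbb P(\Sigma>1)+\mathbb E\sum_{j<\tau}\delta(k_j)\mathbf 1\{\delta(k_0)+\dots+\delta(k_j)\le1\}\le2\,\mathbb E\min\{1,\Sigma\}.$$
Now sum over the stopped branch sequences belonging to a given event, using $1-e^{-2\sqrt d\Sigma}\le2\sqrt d\min\{1,\Sigma\}$. This gives one inequality, and the complementary event gives the other. □

**Lemma 1.** *Let $T(k+\theta)=\Omega\psi(\theta)$ with $\Omega>0$. Let $0<s<1$, and let $G\subseteq[0,1)^d$ be measurable. Suppose that for each $\theta\in G$ we have $\|\psi'(\theta)^{-1}\|\le1/s$, and that $\psi$ is $C^2$ with $\|\psi''\|\le1/s$ on $U(\theta,s)$. Then $Q_k$ is $\delta$-regular for $\delta=1-|G|+C_d/(\Omega s^3)$, provided $\delta\le1/2$.*

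**Proof.** Divide the unit cube into equal subcubes of diameter at most $s^2/2$ and side at least $c_ds^2$. On a subcube containing a point $\theta\in G$ we have $\|I-\psi'(\theta)^{-1}\psi'\|\le1/2$. So $\psi$ is injective there and $\|(\psi')^{-1}\|\le2/s$. By the contraction principle, the image of a ball of radius $t$ in the subcube contains the ball of radius $st/2$ about the image of its center.

Take as branches the preimages, within these subcubes, of the cells whose closures lie in the image of the subcube's interior. They cover all points farther than $4\sqrt d/(\Omega s)$ from the boundary of the subcube. The relative loss of measure is at most $C_d/(\Omega s^3)$. Finally, $\|S'\|\le2/(\Omega s)$, and the gradient of $\log|\det\psi'|$ has norm at most $2d/s^2$. □

We shall use a standard sublevel estimate. Let $h(p,\theta)$ be real analytic, and periodic in $\theta$. If $h(p,\cdot)\not\equiv0$ for every $p$ in a compact set, then uniformly on that set
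$$\mathbb P(|h(p,\theta)|\le t)\le Ct^{c}.\tag{9}$$
Indeed, near each $(p,\theta)$ some directional derivative in $\theta$ of some order is bounded away from zero. On an interval, $|h^{(m)}|\ge1$ implies $|\{|h|\le t\}|\le C_mt^{1/m}$ (see [6]). Fubini's theorem and compactness give (9).

For admissible $M$ and unit vectors $v,\xi$, this applies to $q$, to $\langle Pv,\xi\rangle$, and to $J_v=q^{2d}\det\partial_\theta(Mv)$.

**Lemma 2.** *Let $M$ be admissible. The limit $\lambda$ in (5) exists almost surely and is a finite constant. There is a function $W$ on $\mathbb R^d\setminus\{0\}$, Hölder continuous on the unit sphere and with $W(tu)=W(u)+\log t$ for $t>0$, such that $\zeta=\zeta(u,\theta)=W(M(\theta)u)-W(u)-\lambda$ satisfies, uniformly in $u$,*
$$\mathbb E\zeta=0,\qquad \mathbb E\zeta^2\ge c,\qquad \mathbb Ee^{c|\zeta|}\le C.\tag{10}$$

**Proof.** The chain $\xi\mapsto M^T\xi/\|M^T\xi\|$ on the sphere is Feller, so it has a stationary probability $\nu$. Put
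$$W(u)=\int\log|\langle u,\xi\rangle|\,d\nu(\xi),\qquad \lambda'=\int\mathbb E\log\|M^T\xi\|\,d\nu(\xi).$$
Stationarity gives
$$W(u)+\lambda'=\int\mathbb E\log|\langle Mu,\xi\rangle|\,d\nu(\xi)=\mathbb EW(Mu),$$
and all terms are finite by (9).

For small $a>0$, (9) gives $\mathbb E|\langle Pv,\xi\rangle|^{-a}\le C$. Since $\log(1+t)\le t^a/a$, the middle expression is $a$-Hölder on the sphere, and hence so is $W$.

Define $\zeta$ with $\lambda'$ in place of $\lambda$. It has mean zero, and its exponential moment follows from (9). Its variance is continuous in $u$. The variance is positive because $Mu$ has a density and the level sets of $W$ are null. This proves (10).

The strong law for martingales now gives $n^{-1}\log\|M(\theta_{n-1})\cdots M(\theta_0)v\|\to\lambda'$ for each $v\neq0$. Taking $v$ in a basis shows that $\lambda=\lambda'$. □

**Lemma 3.** *Let $Z_n=\sum_{j<n}\zeta_j$ be a square-integrable martingale, and let $\mathbb E_j$ denote conditioning on the past before step $j$.*

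(a) *If $\mathbb E_je^{c|\zeta_j|}\le C$, then for each $\mu>0$ there is $c_\mu>0$ with*
$$\mathbb P\big(\sup_n(|Z_n|-\mu n)\ge t\big)\le2e^{-c_\mu t}.\tag{11}$$

(b) *Suppose $\mathbb E_j\zeta_j^4\le C\,\mathbb E_j\zeta_j^2$. Let $y,y'\ge1$, and let $\sigma$ be the exit time from $(-y,y')$. Then*
$$\mathbb E\sum_{j<\sigma}\zeta_j^2\le C(y+y')^2,\qquad \mathbb P(\sigma<\infty,\ Z_\sigma\ge y')\le\frac{y+C\sqrt{y+y'}}{y'}.\tag{12}$$

**Proof.** For small $s>0$, the processes $e^{s(\pm Z_n-\mu n)}$ are supermartingales. This gives (a).

For (b), truncate $\sigma$ at a finite time, and put $V=\mathbb EZ_\sigma^2=\mathbb E\sum_{j<\sigma}\zeta_j^2$ and $m=\max_{j<\sigma}|\zeta_j|$. Then $\mathbb Em^4\le CV$ and $V\le2(y+y')^2+C\sqrt V$. Hence $V\le C(y+y')^2$ and $\mathbb Em\le C\sqrt{y+y'}$. Also $0=\mathbb EZ_\sigma\ge y'\,\mathbb P(Z_\sigma\ge y')-y-\mathbb Em$. Now remove the truncation. □

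If the increments satisfy (10) conditionally, then (12) gives $\mathbb E\sigma\le C(y+y')^2$. Letting $y'\to\infty$ shows that $\inf_nZ_n=-\infty$ almost surely.

The next theorem provides a random walk that plays the role of the majorizing sequence. For $\varepsilon\ge0$ and $k\ne0$ put
$$\omega(k)=\|k\|^{-1}+\varepsilon\|k\|,\qquad v=k/\|k\|,\qquad \psi_k(\theta)=T(k+\theta)/\|k\|.$$
We say that $T$ is *modelled on* an admissible $M$ if there is a constant $C_0$ with the following property. Whenever $\theta\in[-1,2]^d$ and $|q(\theta)|^6\ge C_0\omega(k)$, the map $\psi_k$ is $C^2$ near $\theta$ and
$$\|D^j(\psi_k-Mv)(\theta)\|\le C_0\,\omega(k)|q(\theta)|^{-6}\qquad(j=0,1,2).\tag{13}$$

**Theorem 2.** *Let $T$ be modelled on $M$. There are $C,\gamma>0$, depending only on $P,q,C_0$, such that the following holds. Let $R\ge C$ and $0\le r\le1/C$, with $r=0$ if $\varepsilon=0$, and put $\kappa=R^{-\gamma}+r^\gamma$. Start the chain (7) in $\{k:\|k\|>R,\ \varepsilon\|k\|\le r\}$, and let $\tau$ be its exit time from this set. Then*
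$$\mathbb E\min\{1,\Sigma\}\le C\kappa.\tag{14}$$
*Moreover, there is a martingale $Z_n$, whose increments satisfy (10) conditionally, such that with probability at least $1-C\kappa$*
$$\big|\log\|k_n\|-\log\|k_0\|-\lambda n-Z_n\big|\le C\quad\text{for all finite }n\le\tau.\tag{15}$$

**Proof.** *One step.* Fix $k$ with $\omega=\omega(k)$ small, and put $t=\omega^{1/20}$. Let $G$ be the set of phases where $|q|$, $|J_v|$ and the moduli of all coordinates of $Pv$ are at least $t$. By (9), $|G|\ge1-Ct^c$.

Within distance $t^4$ of $G$ we have $|q|\ge t/2$. There the error in (13) is $O(t^{14})$, and $\|\psi_k''\|\le Ct^{-3}$. On $G$, Cramer's rule gives $\|(\psi_k')^{-1}\|\le C/t$. Lemma 1 therefore applies with $s=t^4$ and $\Omega=\|k\|\ge t^{-20}$.

Call a step from $k$ *good* if $\theta\in G$ and $k+\theta$ lies in one of the resulting branches, and *bad* otherwise. For small $\gamma$, the cell is $\omega^\gamma$-regular and a step is bad with probability at most $\omega^\gamma$.

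A good step leads to a cell $k'$ with $k'/\|k\|=Mv+O(t^{14})$, while each coordinate of $Mv$ has modulus at least $ct$. Thus
$$|W(k')-W(Mk)|\le\omega^\gamma,\qquad \|k'\|\ge\tfrac12\|Mk\|,\qquad \min_i|k'_i|\ge\|k\|^{1/2}.\tag{16}$$

*Summing the errors.* Let $\sigma$ be the smaller of $\tau$ and the time just after the first bad step. We claim that
$$\mathbb E\sum_{n<\sigma}\omega(k_n)^\gamma\le C\kappa.\tag{17}$$
Put $Y_0=W(k_0)$. For $n<\sigma$, let $Y_{n+1}=W(k_{n+1})$ if step $n$ is good, and $Y_{n+1}=W(M(\theta_n)k_n)$ otherwise. With $\zeta_n=\zeta(k_n,\theta_n)$ we have
$$Y_{n+1}-Y_n=\lambda+\zeta_n+e_n,\qquad |e_n|\le\omega(k_n)^\gamma\le\kappa.$$

For $s=\pm\gamma$, (10) gives
$$\mathbb Ee^{s(\lambda+\zeta)}=1+s\lambda+\tfrac12s^2\,\mathbb E(\lambda+\zeta)^2+O(|s|^3).$$
Fix $\gamma$ small. For each sign of $s$, this mean is then either at most $1-2c$ for all $u$, or at least $1+2c$ for all $u$. When $\lambda=0$, the variance bound gives the second case.

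Put $V_n=e^{s(Y_n-y)}$, where $y=\log R-C$ for $s<0$ and $y=\log(r/\varepsilon)+C$ for $s>0$. The positive sign is needed only if $\varepsilon>0$. Then $V_n\le1$ for $n<\sigma$. If $\kappa$ is small and $K$ is a large constant, the two cases give respectively
$$\mathbb E_nV_{n+1}\le(1-c)V_n,\qquad \mathbb E_n\min\{V_{n+1},K\}\ge(1+c)V_n\qquad(n<\sigma).$$
In either case, telescoping yields $\mathbb E\sum_{n<\sigma}V_n\le K/c$. Since $W-\log\|\cdot\|$ is bounded, the two signs together give (17).

By (17), a bad step occurs before $\tau$ with probability at most $C\kappa$, and (14) follows. Also by (17), with probability at least $1-C\kappa$,
$$\text{all steps before $\tau$ are good and }\sum_{n<\tau}\omega(k_n)^\gamma\le1.\tag{18}$$
For $n\ge\sigma$ define $\zeta_n=\zeta(v_0,\theta_n)$ with a fixed $v_0\neq0$. Then (18) implies (15) with $Z_n=\sum_{j<n}\zeta_j$. □

**Corollary 1.** *Let $T$ be modelled on $M$ with $\varepsilon=0$. Let $u_0$ be uniform on $Q_k$, and let $\tau_R$ be the first $n$ with $\|u_n\|\le R$.*

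(a) *If $\lambda\le0$, then $\mathbb P(\tau_R<\infty)\ge1-CR^{-\gamma}$.*

(b) *If $\lambda>0$, then with probability at least $1-C\|k\|^{-\gamma}$ all iterates are defined and $\|u_n\|^{1/n}\to e^\lambda$.*

(c) *Let $R,\|k\|\to\infty$ with $\log R=o(\log\|k\|)$. If $\lambda<0$, then $\tau_R/\log\|k\|\to1/|\lambda|$ in probability. If $\lambda=0$, then $\tau_R/\log^2\|k\|$ and its reciprocal are asymptotically bounded in probability. If $\lambda=0$ and $d=1$, then $\mathbb E(\log^2|M|)\,\tau_R/\log^2|k|$ converges in law to $\mathcal N^{-2}$, with $\mathcal N$ standard normal.*

**Proof.** By Theorem 1 and (14), we may work with the chain (7). For (b), take the inner radius $\|k\|^{1/2}$ in Theorem 2 and apply (11).

For (a) and (c), take the inner radius $R/2$. The time $\tau_R$ lies between the first times at which the cell index has norm at most $2R$ and at most $R/2$. By (15), both lie between the first passage times of $\lambda n+Z_n$ below the levels $-\log(\|k\|/R)\pm C$. These times are finite when $\lambda\le0$, which proves (a).

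For $\lambda<0$, (11) gives (c). For $\lambda=0$, the upper bound follows from (12) with $y'$ a large multiple of $y$, and the lower bound from Doob's inequality. For $d=1$ the increments are the independent variables $\log|M(\theta_n)|$. Donsker's theorem then gives the Brownian passage time to level $-1$, whose law is that of $\mathcal N^{-2}$. □

We return to (2)–(3). Let $T$ be the iteration map written in the variable
$$u=\phi(x)/\varepsilon-\lfloor\phi(x^*)/\varepsilon\rfloor.$$
For $u\in Q_k$ with $\omega(k)$ small, $\|x-x^*\|$ is comparable to $\varepsilon\|k\|$. Put $\Phi=\phi'(x^*)$.

**Lemma 4.** *Under (H2), $T$ is modelled on $\Phi M\Phi^{-1}$, with $C_0$ independent of $\varepsilon$.*

**Proof.** Put $h=\varepsilon\|k\|$ and $u=k+\theta$. Taylor's formula gives, in the $C^2$ norm with respect to $\theta$,
$$\frac{x-x^*}h=\Phi^{-1}v+O(\omega),\quad \frac{F_\varepsilon(x)}h=f'(x^*)\Phi^{-1}v+O(\omega),\quad A_\varepsilon(x)=A(x^*,\theta)+O(\omega).$$
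Write the next iterate as $x^*+hy(\theta)$. Since $\|A(x^*,\theta)^{-1}\|\le C/|q|$, at points where $|q|\ge C\omega$ we get
$$y=M\Phi^{-1}v+O(\omega|q|^{-4}),\qquad y=O(|q|^{-3}),$$
and the same bounds hold for the first two derivatives. Finally,
$$\psi_k=h^{-1}\big(\phi(x^*+hy)-\phi(x^*)\big)+O(\omega)=\Phi y+O(\omega|q|^{-6})$$
in the same sense, provided $|q|^6\ge C\omega$. □

Brouwer's theorem, applied to $x-f'(x^*)^{-1}F_\varepsilon(x)$, shows that $F_\varepsilon$ has a zero $x^*_\varepsilon=x^*+O(\varepsilon)$. We can now state the main semilocal result.

**Theorem 3.** *Assume (H1). Let $x_0=X_0$ have a probability density independent of $\varepsilon$, and put $\pi_0=\mathbb P(X_n\to x^*)$.*

(a) *For every $n$, the iterates $(x_0,\dots,x_n)$ of (2)–(3) converge in law to $(X_0,\dots,X_n)$ as $\varepsilon\to0$.*

(b) *Assume also (H2) and $\lambda<0$. Let $R_\varepsilon\to\infty$ with $\log R_\varepsilon=o(\log(1/\varepsilon))$, and let $\tau_\varepsilon$ be the first $n$ with $\|x_n-x^*\|\le R_\varepsilon\varepsilon$. Then for each $\mu>0$*
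$$\liminf_{\varepsilon\to0}\mathbb P\Big(\Big|\frac{|\lambda|\,\tau_\varepsilon}{\log(1/\varepsilon)}-1\Big|\le\mu\Big)\ge\pi_0.$$

(c) *If $A(x^*,\theta)$ is always invertible and*
$$\max_{\theta,\theta'}\|I-A(x^*,\theta)^{-1}B(x^*,\theta')\|<1,\tag{19}$$
*then $\liminf_{\varepsilon\to0}\mathbb P(x_n\to x^*_\varepsilon)\ge\pi_0$.*

**Proof.** (a) Averaging the density of $u_0$ over each cell changes it by $o(1)$ in $L^1$, so Theorem 1 applies up to this error. Drive (4) and (7) with the same phases, and let $k_0$ be the cell corresponding to $X_0$.

By (H1) and induction, each $X_j$ has a density. Hence, almost surely, the open set $O_j$ of phases where $A(X_j,\cdot)$ and $\partial_\theta N(X_j,\cdot)$ are invertible has full measure.

Suppose that $\varepsilon k_j\to\phi(X_j)-\phi(x^*)$, as holds for $j=0$. Then
$$\varepsilon T(k_j+\cdot)\to\phi(N(X_j,\cdot))-\phi(x^*)$$
in $C^2$ on compact subsets of $O_j$. Evaluation at $\theta_j$ gives the convergence for $j+1$. Lemma 1, with $\Omega=1/\varepsilon$ and $G$ a compact subset of $O_j$ of measure close to one, gives $\delta(k_j)\to0$. Thus (8) tends to zero for $\tau=n$, and (a) follows.

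(b) Fix a small $r$, and choose $n$ with $\mathbb P(\|X_n-x^*\|<r^2)\ge\pi_0-r$. Almost surely none of $X_0,\dots,X_n$ equals $x^*$. From time $n$ on, apply Theorem 2 with inner radius $cR_\varepsilon$.

On the event $\|X_n-x^*\|<r^2$, and under (15), exit through the outer boundary requires $\lambda j+Z_j\ge\log(1/r)-C$ for some $j$. By (11) this has probability $O(r^\gamma)$. Otherwise, by (11) and (15), the radii $CR_\varepsilon$ and $cR_\varepsilon$ are both reached after $(1+o(1))\log(1/\varepsilon)/|\lambda|$ steps, in probability.

By (14) and the proof of (a), the error (8) for the whole path is $O(r^\gamma)+o(1)$. Let $\varepsilon\to0$ and then $r\to0$.

(c) For small $\varepsilon$, (19) gives $\|I-A_\varepsilon(x)^{-1}F_\varepsilon'(y)\|\le1-c$ for all $x,y$ in a fixed ball about $x^*$. From a smaller fixed ball, each step therefore multiplies the distance to $x^*_\varepsilon$ by at most $1-c$. Now apply (a). □

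To compute exponents we use the classical formula
$$\mathbb E\log|z-\cos2\pi\theta|=\Gamma(z)-\log2,\qquad \Gamma(\cos(s+it))=|t|\quad(s,t\in\mathbb R).\tag{20}$$
The function $\Gamma$ is even, vanishes on $[-1,1]$, and satisfies $\Gamma(z)\ge\operatorname{arsinh}|\operatorname{Im}z|$. For $m(a,\theta)=a\cos2\pi\theta/(1+a\cos2\pi\theta)$ it follows that
$$\lambda(a):=\mathbb E\log|m(a,\theta)|=\begin{cases}\log\dfrac{|a|}{1+\sqrt{1-a^2}},&0<|a|<1,\\[2mm]0,&|a|\ge1.\end{cases}\tag{21}$$

For $|a|\ge1$, write $-1/a=\cos\alpha$ with $\alpha\in[0,\pi]$. Then
$$\log|m|=2\sum_{j\ge1}\frac{\cos j\alpha-\cos(j\pi/2)}{j}\cos2\pi j\theta.$$
Up to sign, these coefficients are $\pi$ times the sine coefficients on $[0,\pi]$ of the indicator of the interval between $\alpha$ and $\pi/2$. They are $O(\min\{1/|a|,1/j\})$. Parseval's identity and the Hausdorff–Young inequality give
$$\mathbb E\log^2|m|=\pi\arcsin(1/|a|),\qquad \mathbb E\log^4|m|\le C/|a|.\tag{22}$$

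**Example 1.** Let $d=1$ and apply Newton's method to
$$F_\varepsilon(x)=x-x^*+\varepsilon b(x)\sin(\varphi(x)/\varepsilon).$$
Assume that $b,\varphi$ are smooth, that $a=b\varphi'$ never vanishes, and that $|a(x^*)|<1$. The choice $b=1$, $\varphi(x)=e^{c_3x}$ gives the functions of [1, Example 1] after a translation of $x$. Here (H1) and (H2) hold, $\lambda=\lambda(a(x^*))<0$, and
$$X_{n+1}-x^*=m(a(X_n),\theta_n)(X_n-x^*).$$
We show that $\pi_0=1$, however large $a$ is away from $x^*$.

Condition on $X_0$. By (21), $\log|X_n-x^*|\le\log|X_0-x^*|+Z_n$, where $Z_n$ is the martingale of centered increments. Their conditional fourth moments are at most a constant times their variances, and the variances are bounded below while $X_n$ stays in a bounded set. For $|a|\ge1$ this follows from (22). For $|a|\le1$ it follows from (9) and compactness, since centering removes the term $\log|a|$.

As long as $Z_n<y'$, the point $X_n$ stays in a bounded set. By (12), $Z_n$ therefore leaves $(-y,y')$ almost surely. Letting $y'\to\infty$ gives $\inf_nZ_n=-\infty$, so the chain comes arbitrarily close to $x^*$.

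For small $r$, the function $\chi(\theta)=\sup_{|x-x^*|\le r}\log|m(a(x),\theta)|$ has negative mean. From distance $\rho<r$, the chain converges almost surely on the event that all partial sums of the $\chi(\theta_n)$ stay below $\log(r/\rho)$. The probability of this event tends to one as $\rho\to0$. The strong Markov property gives $\pi_0=1$.

If $|a(x^*)|<1/3$, then (19) holds too. Newton's method then converges to a zero from all but an $o(1)$ proportion of any bounded interval. It does so even across regions with $|a|>1$, where the zeros of $F_\varepsilon'$ are $O(\varepsilon)$ apart.

## 3. Local convergence of Newton-like methods

Near $x^*$, the condition $\lambda<0$ is necessary as well as sufficient.

**Theorem 4.** *Assume (H2), and let $x_0$ be uniform on $U(x^*,r^2)$. Let $p_\varepsilon$ be the probability that the iterates enter $U(x^*,R\varepsilon)$ before leaving $U(x^*,r)$. There are $C,\gamma>0$ such that, for small $r$ and large $R$,*
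$$\liminf_{\varepsilon\to0}p_\varepsilon\ge1-C(r^\gamma+R^{-\gamma})\quad\text{if }\lambda<0,\qquad \limsup_{\varepsilon\to0}p_\varepsilon\le Cr^\gamma\quad\text{if }\lambda\ge0.$$

**Proof.** Average the initial density over cells, and apply Theorems 1 and 2 with $r$ and $R$ multiplied by suitable constants. Up to probability $C(r^\gamma+R^{-\gamma})+o(1)$, the outcome is decided by whether $\lambda n+Z_n$ first passes below $-y$ or above $y'$, where
$$y=\log\frac{\|x_0-x^*\|}{R\varepsilon}+O(1),\qquad y'=\log\frac r{\|x_0-x^*\|}+O(1).$$

If $\lambda<0$, the process tends to $-\infty$. By (11), it reaches $y'\ge\log(1/r)-C$ with probability $O(r^\gamma)$.

If $\lambda\ge0$, the process is at least $Z_n$. For fixed $x_0\ne x^*$, the level $y'$ stays bounded as $\varepsilon\to0$, while $y\to\infty$. By (12) applied to $-Z$, the martingale reaches $y'$ before $-y$ with probability tending to one. Thus $\limsup p_\varepsilon\le C(r^\gamma+R^{-\gamma})$. Since $p_\varepsilon$ increases with $R$, we may let $R\to\infty$. □

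When the oscillation persists all the way to the zero, the same criterion governs actual convergence for a fixed function.

**Theorem 5.** *Let $g:\mathbb R\to\mathbb R$ be analytic, periodic and nonconstant. Apply Newton's method to $F(x)=x-x^2g(1/x)$, with $F(0)=0$, and put $\lambda=\mathbb E\log|g'(\theta)/(1+g'(\theta))|$.*

(a) *If $\lambda<0$, then for all $x_0\in(-\rho,\rho)$ outside a set of measure $O(\rho^{1+\gamma})$, the iterates converge to $0$ and $|x_n|^{1/n}\to e^\lambda$.*

(b) *If $\lambda\ge0$, then for small $r$ and $\rho\le r$, the points of $(-\rho,\rho)$ whose iterates all stay in $(-r,r)$ have measure at most $Cr^\gamma\rho$.*

**Proof.** In the variable $u=1/x$, Newton's map is
$$T(u)=u\,\frac{1+g'(u)-2g(u)/u}{g'(u)-g(u)/u}.$$
It is modelled, with $\varepsilon=0$, on $(1+g')/g'$, written with $P=(1+g')^2$ and $q=g'(1+g')$. This model has exponent $-\lambda$. Apply Corollary 1(a) and (b) on each cell, noting that the density in $|dx|=u^{-2}|du|$ varies by a bounded factor on each remote cell. □

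**Remark 1.** For $F(x)=x-ax^2\sin(1/x)$, the local theorem of [1] needs $|a|<1/3$, and a direct worst-case bound needs $|a|<1/2$. By (21), the exact threshold in the sense of Theorem 5 is $|a|=1$. Below it the convergence factor is $|a|/(1+\sqrt{1-a^2})$.

## 4. Global convergence of Newton's method

Let $T$ be Newton's map for (6). Put $D(\theta)=\operatorname{diag}(g_i'(\theta_i))$ and $M=(L+D)^{-1}D$, and let $\lambda$ be the exponent of $M$. Irreducibility of $L$ means that no simultaneous permutation of rows and columns makes it block triangular; it is no restriction when $d=1$.

Call a Borel set $\mathcal B$ *invariant* if $u\in\mathcal B\Leftrightarrow T(u)\in\mathcal B$ wherever $T(u)$ is defined. The basin of a simple zero is invariant and has interior points.

**Theorem 6.** *Let $L$ be invertible and irreducible, and let each $g_i$ be real analytic, periodic and nonconstant. Then $M$ is admissible and Corollary 1 holds for Newton's method. Furthermore:*

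(a) *If $\lambda\le0$, then for every invariant set $\mathcal B$ the limit*
$$p_\infty(\mathcal B)=\lim_{\|k\|\to\infty}|\mathcal B\cap Q_k|$$
*exists, and it is positive whenever $|\mathcal B|>0$.*

(b) *If $\lambda>0$, the set of points whose iterates tend to infinity has $p_\infty=1$.*

*In particular, the basin of every simple zero has a density at infinity, and this density is positive if and only if $\lambda\le0$.*

**Proof.** *Admissibility.* Each $g_i'$ takes both signs, so the values of $D$ cover a neighbourhood of $0$ among diagonal matrices. For $v\ne0$ put $w=(L+D)^{-1}Lv=v-Mv$. Then
$$\det\partial_\theta(Mv)=\det(L+D)^{-1}\prod_ig_i''(\theta_i)\,w_i.$$
Let $\mathcal I$ be the set of $i$ for which the rational function $w_i(D)$ vanishes identically. It is not the full index set, since $w(0)=v$.

For $i\in\mathcal I$ and $j\notin\mathcal I$, the identity $\partial w_i/\partial D_j=-((L+D)^{-1})_{ij}w_j$ forces $(L^{-1})_{ij}=0$. Since $L^{-1}$ is irreducible, $\mathcal I$ is empty. Thus $M$ is admissible, with $q=\det(L+D)$.

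With $g(u)=(g_i(u_i))$ we have $T(u)=M(u)u-(L+D(u))^{-1}g(u)$. This gives (13) with $\varepsilon=0$. Corollary 1 therefore applies, and (b) follows.

*A mean value property.* Let $\lambda\le0$. Put $p(u)=|\mathcal B\cap Q_{\lfloor u\rfloor}|$ and $p(\dagger)=0$. Let $k$ be remote and $\delta=\|k\|^{-\gamma}$. If a branch $E\subset Q_k$ maps onto $Q_{k'}$, invariance shows that $|\mathcal B\cap E|$ equals $|E|\,p(k')$ up to a factor $e^{\pm\sqrt d\,\delta}$. Hence the chain (7) started at $k$ satisfies
$$|p(k)-\mathbb Ep(k_1)|\le C\delta,\qquad p(k)\ge e^{-\sqrt d\,\delta}\,\mathbb E[p(k_1);\text{ the step is good}].\tag{23}$$

Let $\|k_0\|>R$, let $\tau$ be as in Theorem 2, and let $\mathcal G$ be the event that (18) holds and $\tau<\infty$. Since $\lambda\le0$, we have $\mathbb P(\mathcal G)\ge1-CR^{-\gamma}$. Iterating (23) and using (17) gives
$$\big|p(k_0)-\mathbb E[p(k_\tau);\mathcal G]\big|\le CR^{-\gamma},\qquad p(k_0)\ge e^{-\sqrt d}\,\mathbb E[p(k_\tau);\mathcal G].\tag{24}$$
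Also, by (9), (16) and (17), for $K\ge1$
$$\mathbb P(\mathcal G,\ \|k_\tau\|<R/K)\le C\,\mathbb E\sum_{n<\sigma}\Big(\frac R{K\|k_n\|}\Big)^\gamma\le CK^{-\gamma}.\tag{25}$$

*Positivity.* Suppose $|\mathcal B|>0$, and fix a ball meeting $\mathcal B$ in positive measure. Where $T$ is defined, the equation $T(u)=z$ is equivalent to
$$g_i'(u_i)(u_i-z_i)=(Lz)_i+g_i(u_i)\qquad(1\le i\le d).$$
Choose short closed intervals $I_i\subset(0,1)$ such that $g_i'$ has opposite signs at the ends of $I_i$ and $L+D$ is invertible on $\prod I_i$. If all coordinates of $k$ are large in modulus, the intermediate value theorem solves these equations in $k+\prod I_i$ for every $z$ in the ball. As $T$ is Lipschitz on this box, it maps null sets to null sets. Hence $p(k)>0$.

Fix $R$ large. On $\mathcal G$, the index $k_\tau$ lies in a finite set, and by (16) all its coordinates have modulus at least $R^{1/2}$. So $p(k_\tau)$ has a positive lower bound on $\mathcal G$. By (24), $\inf_{\|k_0\|>R}p(k_0)>0$.

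*Scaling limits.* Suppose that maps $\psi_j$ converge to $\psi$ locally in $C^1$ on an open set of phases of full measure, on which $\det\psi'\ne0$. Then the laws of $\psi_j(\theta)$ converge in total variation. To see this, exhaust the set by small cubes on which the maps are diffeomorphisms, and use change of variables and Scheffé's lemma.

Choose $R_j\to\infty$ such that $p(R_j\,\cdot)$ converges weak-$*$ in $L^\infty$ to some $H_0$. Let $z_j\to z\ne0$. By (13), the preceding observation applies to $T(\lfloor R_jz_j\rfloor+\theta)/R_j\to M(\theta)z$. Then (23) yields
$$p(R_jz_j)\to H(z):=\mathbb EH_0(Mz).$$
Thus $p(R_j\,\cdot)\to H$ locally uniformly on $\mathbb R^d\setminus\{0\}$, and $H=H_0$ almost everywhere. Consequently
$$H(z)=\mathbb EH(Mz).\tag{26}$$

*Bounded solutions of (26) are constant.* Let $\mathcal H$ be the family of solutions with $|H|\le1$. It is invariant under dilations and change of sign. The law of $Mz$ is continuous in $z$ in total variation, so $\mathcal H$ is compact under locally uniform convergence.

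Suppose a bounded solution attains its supremum at $z$. It then attains it throughout the support of $Mz$ outside the origin, and in particular at a point $z'$ with no zero coordinate. The map $D\mapsto(L+D)^{-1}Dz'$ is a local diffeomorphism at $D=0$. Hence the solution equals its supremum on a punctured neighbourhood of $0$.

Fix $t\in(0,1)$. Let $S$ be the maximum of $H(tv)-H(v)$ over $H\in\mathcal H$ and unit vectors $v$. For a maximizing $H$, dilation invariance of $\mathcal H$ shows that the solution $H(t\,\cdot)-H$ attains its supremum $S$. Therefore $H(t^nz)-H(z)=nS$ for small $z$ and all $n$, which forces $S=0$. Every member of $\mathcal H$ is thus constant on rays. It then attains its supremum, so it is constant.

*The limit.* We have shown that $p(R_j\,\cdot)$ converges locally uniformly to a constant $p_\infty$. Applying (24) and (25) with $R=R_j$ gives
$$\limsup_{j\to\infty}\ \sup_{\|k_0\|>R_j}|p(k_0)-p_\infty|\le CK^{-\gamma}.$$
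Letting $K\to\infty$ proves (a). □

For sine nonlinearities, a single equation and a coupled system behave in opposite ways.

**Theorem 7.** *Consider Newton's method for $Lu+a(\sin u_1,\dots,\sin u_d)=y$, with $L$ invertible and irreducible and $a\ne0$.*

(a) *If $d=1$, then $\lambda\le0$ for every $a$. Every simple zero attracts a set of positive density.*

(b) *If $d\ge2$, there is $c>0$ such that $\lambda\ge c/|a|$ for all large $|a|$. The iterates then tend to infinity from a set of density one.*

**Proof.** In view of Theorem 6, only the claims on $\lambda$ need proof. Part (a) follows from (21), since $\lambda=\lambda(a/L)$.

For (b) we may assume $a>0$. By Lemma 2, $\mathbb E\log\|M(\theta_{n-1})\cdots M(\theta_0)v\|=n\lambda+O(1)$. It therefore suffices to show that $\mathbb E\log\|Mv\|\ge c/a$ for all unit vectors $v$.

Here $D_i=a\cos2\pi\theta_i$ and $Mv=\Pi/\Delta$, where
$$\Pi=\operatorname{adj}(I+D^{-1}L)v,\qquad \Delta=\det(I+D^{-1}L).$$
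The vector $\Pi$ is affine in each variable $w_i=1/D_i$.

For real vectors $x\ne0$ and $x'$, and real $w$, we can write $\|x+wx'\|=\|x\|\,|1+wz|$ with a complex number $z$. Here $|\operatorname{Im}z|\,\|x\|$ is the length of the part of $x'$ orthogonal to $x$. By (20),
$$\mathbb E\log\|x+w_ix'\|=\log\|x\|+\Gamma(z/a)\ge\log\|x\|.$$
Thus replacing any $w_j$ by zero does not increase $\mathbb E\log\|\Pi\|$. With only $w_i$ left, $\Pi=v+w_i(L_{ii}v-(Lv)_ie_i)$. Hence
$$\mathbb E\log\|\Pi\|\ge\max_i\operatorname{arsinh}\Big(a^{-1}|(Lv)_i|\sqrt{1-v_i^2}\Big)\ge c/a.\tag{27}$$
The last inequality follows by compactness. Indeed, if all the products $(Lv)_i\sqrt{1-v_i^2}$ vanished, then $v=\pm e_i$ would be an eigenvector of $L$, contrary to irreducibility.

Let $\Delta_j$ be the leading principal minors of $I+D^{-1}L$, with $\Delta_0=1$. Then $\Delta_j/\Delta_{j-1}=1+s_j/D_j$, where
$$s_j=L_{jj}-L_{j,<j}\big((L+D)_{<j}\big)^{-1}L_{<j,j}$$
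is real and independent of $D_j$. By (20), $\mathbb E\log|\Delta|=\sum_j\mathbb E\Gamma(s_j/a)$. The $j$th integrand vanishes unless $|s_j|>a$, and we now estimate the probability of that event.

Call an index $i<j$ *small* if $|D_i|\le\|L\|+1$. Two or more indices are small with probability $O(a^{-2})$. If none is small, then $|s_j|\le C$. If only $i$ is small, block inversion gives $|s_j|\le C(1+|D_i+\beta|^{-1})$, with $\beta$ bounded and independent of $D_i$. The density of $D_i$ is $O(1/a)$ on bounded sets, so altogether $\mathbb P(|s_j|>a)=O(a^{-2})$.

Apply (9) to the leading principal minors of $\operatorname{diag}(\cos2\pi\theta_i)+tL$ for $0\le t\le1$. It shows that each $\log|\Delta_j|$ is bounded in $L^4$, uniformly for $a\ge1$. The same holds for $\Gamma(s_j/a)$, which is a conditional mean of $\log|\Delta_j/\Delta_{j-1}|$. Hölder's inequality now gives $\mathbb E\log|\Delta|=O(a^{-3/2})$. Together with (27), this proves (b). □

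**Remark 2.** The density of the basin can be less than one even when $\lambda<0$ and the zero is unique. For $u-\frac23\sin u=0$, Newton's map sends $2\pi k+s$ to $-4\pi k+s'$, with $|s'|\le C|k|s^2$ for $k\ne0$ and $|s|\le1$. The inequality $4C|k||s|\le1$ is preserved, so whole intervals escape to infinity. By Theorem 6, the escaping set has positive density. Rescaling shows that in Theorems 3(b) and 4, reaching a neighbourhood of the zero cannot in general be replaced by converging to it.

We end with a numerical illustration.

**Example 2.** Consider Kepler's equation $u-a\sin u=y$, with the starting point uniform in a remote period and $\tau_R$ as in Corollary 1(c).

For $a=0.9$, a single Newton step can multiply the error by about $9$. Nevertheless $e^\lambda=0.6267\ldots$ by (21), so a typical orbit gains one decimal digit every $4.93$ steps until it is near the solution.

For $a=2$, the derivative vanishes twice in every period and $\lambda=0$. Every simple zero still attracts a positive proportion of the line. By (22), $\pi^2\tau_R/(6\log^2|u_0|)$ converges in law to $\mathcal N^{-2}$.

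## References

[1] I.K. Argyros, An improved error analysis for Newton-like methods under generalized conditions, J. Comput. Appl. Math. 157 (2003) 169–185.

[2] I.K. Argyros, S. Hilout, Weaker conditions for the convergence of Newton's method, J. Complexity 28 (2012) 364–387.

[3] Y. Benoist, J.-F. Quint, Central limit theorem for linear groups, Ann. Probab. 44 (2016) 1308–1340.

[4] A. Blumenthal, Statistical properties for compositions of standard maps with increasing coefficient, Ergodic Theory Dynam. Systems 41 (2021).

[5] H. Bruin, G. Keller, T. Nowicki, S. van Strien, Wild Cantor attractors exist, Ann. of Math. 143 (1996) 97–130.

[6] A. Carbery, M. Christ, J. Wright, Multidimensional van der Corput and sublevel set estimates, J. Amer. Math. Soc. 12 (1999) 981–1015.

[7] E.D. Charles, J.B. Tatum, The convergence of Newton–Raphson iteration with Kepler's equation, Celestial Mech. Dynam. Astronom. 69 (1998) 357–372.

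[8] X. Chen, T. Yamamoto, Convergence domains of certain iterative methods for solving nonlinear equations, Numer. Funct. Anal. Optim. 10 (1989) 37–48.

[9] G. Choquet, J. Deny, Sur l'équation de convolution $\mu=\mu*\sigma$, C. R. Acad. Sci. Paris 250 (1960) 799–801.

[10] A. Dubin, An improved convergence theorem for the Newton method under relaxed continuity assumptions, arXiv:1503.03543, 2015.

[11] H. Furstenberg, H. Kesten, Products of random matrices, Ann. Math. Statist. 31 (1960) 457–469.

[12] J.M. Gutiérrez, M.A. Hernández, Newton's method under weak Kantorovich conditions, IMA J. Numer. Anal. 20 (2000) 521–532.

[13] L.V. Kantorovich, G.P. Akilov, Functional Analysis, Pergamon Press, Oxford, 1982.

[14] L. Kong, M. Tao, Stochasticity of deterministic gradient descent: large learning rate for multiscale objective function, Advances in Neural Information Processing Systems 33, 2020.
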